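# Stationary Points of Non-convex Pose Graph Optimization: Near-Optimal Round Complexity in the LOCAL Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pose graph optimization is often solved by updating all poses in parallel from the data of their neighbors. For the unit quaternion model, Chen, Cui, Han and Qi showed that their method PieADMM reaches an $\epsilon$-stationary point in $O(1/\epsilon^2)$ iterations if its iterates are bounded. We determine, up to logarithmic factors, how far the number of neighbor exchanges can be reduced. We assume bounded degrees, weights and measured translations, and work in the LOCAL model, where message sizes and local computation are unrestricted. Let $\Delta$ bound the initial optimality gap. We prove that every randomized algorithm needs $\Omega(\sqrt\Delta/\epsilon)$ rounds, already on sufficiently large noise-free trees. We then construct an algorithm with shared randomness that attains this bound with probability at least $2/3$, up to a factor polylogarithmic in $\sqrt\Delta/\epsilon$ and the number of poses. The algorithm solves non-convex subproblems globally, so the upper bound concerns communication rounds and not running time.

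## 1 Introduction

Pose graph optimization (PGO) is the estimation problem behind graph-based simultaneous localization and mapping. The vertices of a graph carry unknown poses, and the edges carry noisy relative measurements. The resulting least squares problem is non-convex, so worst-case guarantees usually concern $\epsilon$-stationary points.

Large instances favor methods in which each pose is updated from its neighbors. Chen, Cui, Han and Qi [1] represent rotations by unit quaternions and give such a method, the proximal linearized Riemannian ADMM (PieADMM). One iteration consists of two parallel updates of the rotations and one linear solve for the translations. Assuming bounded iterates, they prove an iteration complexity of $O(1/\epsilon^2)$ [1, Theorem 5.2].

This paper asks how much could be gained by replacing these updates with arbitrary ones. We keep only the restriction that information crosses one edge per round. This is the LOCAL model of distributed computing [9].

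### 1.1 Literature Review

Table 1 lists the closest complexity results. Its rows use different cost measures, which we discuss in turn.

**Table 1.** Dependence on $\epsilon$ for finding an $\epsilon$-stationary point. Here $n$ is the number of poses.

| Paper | Problem | Cost measure | Upper bound | Lower bound |
|---|---|---|---|---|
| Tian et al. [2] | PGO | iterations | $O(\epsilon^{-2})$ | – |
| Fan and Murphey [3] | PGO | iterations | $O(\epsilon^{-2})$ | – |
| Chen et al. [1] | PGO | iterations | $O(\epsilon^{-2})$ | – |
| Carmon et al. [5], Zhou [6] | Lipschitz first and third derivatives | gradient queries | $O(\epsilon^{-5/3}\log\frac1\epsilon)$ | $\Omega(\epsilon^{-5/3})$ |
| This paper | PGO | LOCAL rounds | $\epsilon^{-1}\operatorname{polylog}(n/\epsilon)$ | $\Omega(\epsilon^{-1})$ |

Among PGO solvers, block coordinate descent [2], majorization minimization [3] and PieADMM [1] all have guarantees with exponent $2$. Sonawalla, Tian and How [4] show experimentally that optimizing over overlapping blocks of poses reduces the number of iterations.

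In oracle complexity, third-order smoothness lowers the exponent to $5/3$ [5]. This exponent is optimal for deterministic [6] and randomized [7] first-order methods. The order $\sqrt\Delta/\epsilon$ is, up to a logarithm, the complexity of the *convex* problem with initial gap $\Delta$ [8]. These lower bounds restrict how the objective is queried. They do not apply to a vertex that knows the measurements around it.

In distributed graph algorithms, the closest work is that of Balliu et al. [10]. They find locally optimal labelings over finite label sets in polylogarithmically many rounds. We borrow their plan of repeatedly optimizing inside random low-diameter clusters while raising, from phase to phase, the gain required of a move. Their bound is quadratic in the ratio between the largest and smallest improvement, and it does not give the rate sought here.

### 1.2 Contributions

We show that the convex rate is also the round complexity of the non-convex problem, up to logarithmic factors.

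The obstacle is that a cluster cannot simply carry out its part of a good global update, because the mismatch at its boundary can cost more than the update gains. We therefore optimize over *paths* of configurations. A global path is confined to clusters by stopping each vertex at a random time that varies slowly over the graph. The expected loss is a small multiple of an action of the path. This action is a discrete analogue of the interface energy in the Modica–Mortola theory [14]. It adds up under concatenation, which yields a merit function that halves in every phase.

For bounded degrees, weights and measured translations, our results are the following.

(i) Every randomized LOCAL algorithm needs $\Omega(\sqrt\Delta/\epsilon)$ rounds on sufficiently large noise-free trees (Theorem 3.1). The translation solve of PieADMM does not help, nor does a prescribed number of globally broadcast bits. With repeated noisy measurements, the bound also holds from the chordal initialization (Corollary 3.1).

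(ii) A LOCAL algorithm with shared randomness succeeds with probability at least $2/3$ in $O(\sqrt\Delta/\epsilon)$ rounds, times a polylogarithmic factor in $n$ and $\sqrt\Delta/\epsilon$ (Theorem 5.1). It needs neither bounded iterates nor a global linear solve. It does need exact solutions of non-convex subproblems on clusters.

(iii) The upper bound extends to every smooth sum of edge functions that is bounded below and satisfies a bound on mixed second differences (Remark 5.1).

Section 2 fixes the notation and the model of computation. Section 3 recalls the PGO model and proves the lower bound. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\Sigma^2=v^\top\Sigma v$. Further, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$.

### 2.1 Quaternion and pose

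Quaternions carry a tilde and are identified with vectors in $\mathbb R^4$. The conjugate of $\tilde q$ is $\tilde q^*$, and $\tilde t=[0,\mathbf t]$ for $\mathbf t\in\mathbb R^3$. The unit quaternions form the sphere $\mathbb U$. A pose is a point of $\mathbb{AU}=\mathbb U\times\mathbb R^3\subset\mathbb R^7$. The Riemannian gradient, $\operatorname{grad}$, is the projection of the Euclidean gradient onto the tangent space.

For $\tilde p,\tilde q\in\mathbb U$, let
$$\angle(\tilde p,\tilde q)=\arccos|\langle\tilde p,\tilde q\rangle| .$$
This is the standard metric on $\mathbb U/\{\pm1\}$. It is invariant under left and right multiplication, so
$$\angle(\tilde p\tilde q,1)\le\angle(\tilde p,1)+\angle(\tilde q,1),\qquad \angle(\tilde q,1)=\arcsin\|\operatorname{Im}\tilde q\|\le\tfrac\pi2\|\operatorname{Im}\tilde q\|. \tag{2.1}$$

### 2.2 Algorithms on the pose graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without loops. Parallel edges are allowed. It has at most $n$ vertices, where $n\ge2$, and each vertex meets at most $d$ edges. Adjacency, distance and connectivity ignore the directions.

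In the LOCAL model, every vertex is a processor with a unique identifier. It knows its initial pose, the measurements on its edges, and the global parameters, including $n$, $d$, $\Delta$ and $\epsilon$. In one *round*, it exchanges arbitrary messages with its neighbors and performs an arbitrary exact computation. At the end it outputs its own pose. Private and shared randomness are allowed. For fixed randomness, the output of a vertex after $T$ rounds depends only on the initial data of the vertices within distance $T$.

For the lower bound only, we also allow $b$ *advice bits*. They are chosen by an oracle that sees the instance and all the randomness, and they are given to every vertex in advance. This covers globally chosen step sizes, restarts and stopping decisions whose description takes $b$ bits in total.

## 3 The Augmented Unit Quaternion Model and a Lower Bound

Each edge $e=(i,j)$ carries a measurement $(\tilde q_{ij},\mathbf t_{ij})\in\mathbb{AU}$. With $x_i=(\tilde q_i,\mathbf t_i)\in\mathbb{AU}$, the model of [1] minimizes $F(x)=\sum_{e=(i,j)\in\mathcal E}F_e(x_i,x_j)$, where
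$$F_e(x_i,x_j)=\|\tilde t_j-\tilde t_i-\tilde q_i\tilde t_{ij}\tilde q_i^*\|_{\Sigma_1}^2+\|\tilde q_j^*\tilde q_i\tilde q_{ij}-1\|_{\Sigma_2}^2 . \tag{3.1}$$
We assume $0\preceq\Sigma_1,\Sigma_2\preceq\sigma I$ with $\sigma>0$, and $\|\mathbf t_{ij}\|\le\tau$. Put
$$\ell=4\sigma(2+\tau),\qquad L=d\ell,\qquad F^*=\inf F .$$
The input includes an initial point $x^0$ with $F(x^0)-F^*\le\Delta$.

### 3.1 First-Order Optimality Conditions

**Definition 3.1.** A feasible point $x$ is *$\epsilon$-stationary* if $\|\operatorname{grad}F(x)\|\le\epsilon$.

The notion in [1, Definition 5.1] uses a split objective $G(\tilde{\mathbf p},\tilde{\mathbf q},\mathbf t)$. It is obtained by replacing the conjugated factors in (3.1) with $\tilde p_i^*$ and $\tilde p_j^*$, where $\tilde p_i\in\mathbb U$ and $\tilde q_i\in\mathbb R^4$. An *$\epsilon$-stationary solution* admits a multiplier $\lambda$ for which
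$$\|\operatorname{Proj}_{T_{\tilde{\mathbf p}}}(\nabla_{\tilde{\mathbf p}}G-\lambda)\|,\qquad \|\nabla_{\tilde{\mathbf q}}G+\lambda\|,\qquad\|\nabla_{\mathbf t}G\|,\qquad\|\tilde{\mathbf p}-\tilde{\mathbf q}\|$$
are all at most $\epsilon$. Both of our bounds transfer to that notion.

**Lemma 3.1.**

(a) If $(\tilde{\mathbf q},\mathbf t)$ is $\epsilon$-stationary, then $(\tilde{\mathbf q},\tilde{\mathbf q},\mathbf t)$ is an $\epsilon$-stationary solution.

(b) Suppose all $\mathbf t_{ij}=0$ and $\epsilon\le1$. If $(\tilde{\mathbf p},\tilde{\mathbf q},\mathbf t)$ is an $\epsilon$-stationary solution, then $(\tilde{\mathbf p},\mathbf t)$ is $C\epsilon$-stationary, where $C$ depends only on $d$ and $\sigma$.

*Proof.* The rotational part of $\operatorname{grad}F(\tilde{\mathbf p},\mathbf t)$ is the tangential projection of $(\nabla_{\tilde{\mathbf p}}G+\nabla_{\tilde{\mathbf q}}G)(\tilde{\mathbf p},\tilde{\mathbf p},\mathbf t)$. For (a), take $\lambda=-\nabla_{\tilde{\mathbf q}}G$.

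In case (b), $G$ is a function of $\mathbf t$ plus a function $g(\tilde{\mathbf p},\tilde{\mathbf q})$. Each vertex occurs in at most $d$ terms of $g$. Hence, on the set where all $\|\tilde p_i\|,\|\tilde q_i\|\le2$, the gradient $\nabla g$ has a Lipschitz constant depending only on $d$ and $\sigma$. Add the first two residuals and replace $\tilde{\mathbf q}$ by $\tilde{\mathbf p}$. ∎

### 3.2 Hard Instances

The scaling in the next theorem is that of the convex chain in [8]. Here the output may be any feasible point, including one of large cost.

**Theorem 3.1.** Let $\Delta>0$, and let $T,b\ge0$ be integers. Put $H=T+1$ and take any integer $N\ge\max\{2\Delta H,\,8(b+2)\}$. There are a tree with $N(3H+1)$ vertices and maximum degree $3$, and a distribution of measurements on it, with the following properties.

(a) $\Sigma_1=\Sigma_2=I$, all $\mathbf t_{ij}=0$, and $F^*=0$. The point $x_i^0=(1,0)$ satisfies $F(x^0)\le\Delta$.

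(b) For every $T$-round algorithm with $b$ advice bits started at $x^0$, the output $x$ satisfies
$$\|\operatorname{grad}F(x)\|>\frac{\sqrt\Delta}{9(T+1)}$$
with probability at least $3/4$.

*Proof.* Start with a path on $N$ vertices, called the spine. To each spine vertex $v_0$ attach a directed branch $v_0\to v_1\to\dots\to v_{3H}$. Call the edges $(v_k,v_{k+1})$ with $H\le k<2H$ *hidden*. Set
$$\alpha=\sqrt{\Delta/(NH)},\qquad\text{so that}\qquad H\alpha\le1/\sqrt2<\pi/4 .$$
Each branch receives an independent uniform sign $\omega$. Its hidden edges measure $e^{\omega\alpha\mathbf i}$, and all other edges measure $1$. Since the graph is a tree, $F^*=0$. Also $F(x^0)=NH\|e^{\alpha\mathbf i}-1\|^2\le\Delta$. This proves (a).

Fix a feasible $x$ and a branch. Let $\tilde q_k$ be the rotation at $v_k$, and let $\Gamma$ be the norm of the part of $\operatorname{grad}F(x)$ that belongs to $v_1,\dots,v_{3H}$. The rotational cost of the edge $(v_k,v_{k+1})$ is $2-2\operatorname{Re}\tilde r_k$, where
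$$\tilde r_k=\tilde q_k\,\tilde q_{v_kv_{k+1}}\,\tilde q_{k+1}^* .$$
Multiply $\tilde q_{k+1},\dots,\tilde q_{3H}$ on the left by $e^{\theta\mathbf u}$, with $\mathbf u$ a unit vector quaternion. This motion has speed at most $\sqrt{3H}$. It changes only the cost of this one edge, and the derivative at $\theta=0$ is $-2\langle\operatorname{Im}\tilde r_k,\mathbf u\rangle$. Therefore
$$2\|\operatorname{Im}\tilde r_k\|\le\sqrt{3H}\,\Gamma . \tag{3.2}$$
Since $\tilde r_0\cdots\tilde r_{3H-1}=\tilde q_0e^{\omega H\alpha\mathbf i}\tilde q_{3H}^*$, inequalities (2.1) and (3.2) give
$$\angle\big(\tilde q_0^*\tilde q_{3H},\,e^{\omega H\alpha\mathbf i}\big)\le\tfrac\pi4(3H)^{3/2}\,\Gamma . \tag{3.3}$$

Define the *guess* of the branch as the sign $\omega'$ for which $e^{\omega'H\alpha\mathbf i}$ is closer to $\tilde q_0^*\tilde q_{3H}$, with ties resolved as $+1$. The two candidates are at distance $2H\alpha$. If the guess is wrong, the left side of (3.3) is thus at least $H\alpha$, and
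$$\Gamma^2\ge\frac{16\alpha^2}{27\pi^2H}>\frac{\alpha^2}{17H}. \tag{3.4}$$

Now let $x$ be the output of the algorithm. Every endpoint of a hidden edge is at distance more than $T$ from all spine vertices and all branch tips. For fixed randomness and a fixed advice string, the $N$ guesses are therefore independent of the signs. By Hoeffding's inequality, the probability that at most $N/4$ guesses are wrong is at most $e^{-N/8}$. A union bound over the advice strings gives $2^be^{-N/8}\le e^{-2}<1/4$. Outside this event, (3.4) yields
$$\|\operatorname{grad}F(x)\|^2>\frac{N\alpha^2}{68H}=\frac{\Delta}{68H^2}>\frac{\Delta}{81H^2}. \qquad ∎$$

**Remark 3.1.** On these instances the translation step of PieADMM always returns $\mathbf t=0$, so each of its iterations takes two rounds. The index of the returned iterate can be supplied as advice. Theorem 3.1 therefore also covers methods that keep this translation step and replace the rotation updates by any others using a bounded number of rounds.

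The experiments in [1] use the chordal initialization [15]. It minimizes $\sum\|X_j-X_iR_{ij}\|_F^2$ over unconstrained $3\times3$ matrices, where $R_{ij}$ is the measured rotation and one $X_i$ is fixed to $I$. It then projects onto $SO(3)$ and solves for the translations. Supplying this point for free does not remove the lower bound.

**Corollary 3.1.** For all $\Delta>0$ and integers $T,b\ge0$, there is a distribution of instances with $d=6$, $\Sigma_1=\Sigma_2=I$ and all $\mathbf t_{ij}=0$ such that the following holds. The chordal initialization is $x_i^0=(1,0)$, it satisfies $F(x^0)-F^*\le\Delta$, and Theorem 3.1(b) holds with $16$ in place of $9$.

*Proof.* Use the construction above with $\Delta/3$. Replace each hidden edge by three parallel edges measuring
$$e^{-\omega\phi\mathbf i},\quad e^{-\omega\phi\mathbf i},\quad e^{\omega\psi\mathbf i},\qquad\text{where }\ \sin2\psi=2\sin2\phi,\quad0<\phi<\psi<\pi/4 .$$
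Then $\sin\psi=2\sin\phi\cos\phi/\cos\psi>2\sin\phi$. Hence the three quaternions sum to $we^{\omega\alpha(\phi)\mathbf i}$ with $1\le w\le3$ and $\alpha(\phi)>0$. The function $\alpha(\phi)$ is continuous and tends to $0$ with $\phi$. For large $N$ we can therefore arrange $\alpha(\phi)=\alpha$.

The three rotational costs add up to a constant plus $w$ times the old one. So the gap is at most $\Delta$, inequality (3.2) remains valid, and the previous proof applies with the constant $9\sqrt3<16$.

The chordal objective depends on parallel measurements only through the sum of their rotation matrices. As $\sin2\psi=2\sin2\phi$, each such sum is diagonal with positive entries. The problem thus separates over the nine matrix entries. The off-diagonal entries of each $X_i$ vanish. By the normal equations, each diagonal entry is the probability that a killed random walk from $i$ reaches the fixed vertex, which is positive. Every $X_i$ therefore projects to $I$, and the translations are zero. ∎

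## 4 The Localized Path Method

Write $\bar F=F-F^*\ge0$. A *path of length $m$ from $x$* is a sequence $\gamma=(z^0,\dots,z^m)$ of feasible points with $z^0=x$. Its action and its penalized cost are
$$A(\gamma)=\sum_{k=0}^{m-1}\Big(\bar F(z^k)+L\|z^{k+1}-z^k\|^2\Big),\qquad C_\eta(\gamma)=\bar F(z^m)+\eta A(\gamma). \tag{4.1}$$
For $\eta>0$, the function $C_\eta$ is continuous and coercive on the paths of a given length from $x$, so the minima below are attained. The unknown value $F^*$ only shifts $C_\eta$ by a constant.

### 4.1 Random Stopping Times

Only the total $\bar F$ is known to be small, and it need not split into small nonnegative edge terms. We therefore need stopping times whose law is *exactly* the same on every edge. The construction combines exponentially decaying weights as in [11], slowly varying unit vectors as in Yu's property A [12], and random hyperplanes [13]. A correction term then equalizes the edges.

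**Lemma 4.1.** Let $0<\rho\le1$ and $0<\zeta\le1/2$. There are an integer $D=O\big(\sqrt d\,\rho^{-1}\log^{5/2}(n/\zeta)\big)$ and random integers $s_i\ge0$, $i\in\mathcal V$, which can be sampled in $D$ rounds with private randomness and satisfy the following.

(a) The law of $(s_i,s_j)$ is the same for all edges $(i,j)$, and it is invariant under exchanging the two entries.

(b) For every edge $(i,j)$ and every integer $k\ge0$,
$$\mathbb P(s_i=k)\le\rho,\qquad \mathbb E\big[\,|s_i-s_j|\,\mathbf 1\{s_i\wedge s_j\le k<s_i\vee s_j\}\big]\le\rho .$$

(c) With probability at least $1-\zeta$, any two vertices in the same component of the subgraph induced by $U=\{i:s_i>0\}$ are within distance $D$ in $\mathcal G$.

*Proof.* Set
$$K=\Big\lceil\log_2\frac{n^2}\zeta\Big\rceil,\quad B=\Big\lceil\sqrt{\ln(2Kn^2/\zeta)}\Big\rceil,\quad h=\frac\rho{12KB},\quad\delta=\frac h{6\sqrt d},\quad r=\Big\lceil\frac{\ln(2\sqrt n)}\delta\Big\rceil,$$
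and $D=2r$.

*Step 1: slowly varying vectors.* Define $w_i\in\mathbb R^{\mathcal V}$ by
$$w_i(v)=\big(e^{-\delta\operatorname{dist}(i,v)}-e^{-\delta r}\big)_+,$$
and let $u_i=w_i/\|w_i\|$. For adjacent $i,j$ we have $|w_i(v)-w_j(v)|\le2\delta\,(w_i(v)+e^{-\delta r})$. Since $\sqrt n\,e^{-\delta r}\le\frac12\le\|w_i\|$, it follows that $\|w_i-w_j\|\le4\delta\|w_i\|$. Hence $\|u_i-u_j\|\le8\delta$, and
$$0\le1-\langle u_i,u_j\rangle\le32\delta^2\le h^2/d .$$

*Step 2: a Gaussian field with equal edge correlations.* For adjacent vertices $i\sim j$, put
$$c_{ij}^2=(1-h^2)\big(1-\langle u_i,u_j\rangle\big),\qquad c_i^2=h^2-\sum_{j\sim i}c_{ij}^2\ge0 .$$
Take independent standard Gaussians $\xi_v$ and $\xi_v'$ for each vertex, and $\xi_{\{i,j\}}$ for each adjacent pair. Define
$$X_i=\sqrt{1-h^2}\sum_vu_i(v)\xi_v+\sum_{j\sim i}c_{ij}\xi_{\{i,j\}}+c_i\xi_i' .$$
Each $X_i$ has variance $1$ and can be computed in $r+1\le D$ rounds. The covariance of $X_i$ and $X_j$ is exactly $1-h^2$ when $i\sim j$. It is $0$ when $\operatorname{dist}(i,j)>D$.

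Take $K$ independent copies $X^1,\dots,X^K$ of this field, and set
$$s_i^l=\big\lfloor|X_i^l|/h\big\rfloor,\qquad s_i=\big(\min_ls_i^l-B+1\big)_+ .$$
Property (a) follows from the equal covariances.

*Step 3: proof of (b).* The density of $|X_i^l|$ is at most $1$, so $s_i^l$ takes each value with probability at most $h$. Hence $\mathbb P(s_i=k)\le KBh\le\rho$ for all $k\ge0$.

Suppose $s_i\le k<s_j$, and put $k'=k+B-1$. If $l$ attains the minimum at $i$, then
$$s_i^l\le k'<s_j^l,\qquad s_j-s_i\le s_j^l-s_i^l .$$
For each fixed $l$, write $X_j^l=(1-h^2)X_i^l+\sqrt{2h^2-h^4}\,Z$, where $Z$ is a standard Gaussian independent of $X_i^l$. Then $s_j^l-s_i^l\le Y:=\lceil\sqrt2|Z|\rceil$, so
$$\mathbb E\big[(s_j^l-s_i^l)\mathbf 1\{s_i^l\le k'<s_j^l\}\big]\le\mathbb E\big[Y\,\mathbf 1\{k'-Y<s_i^l\le k'\}\big]\le h\,\mathbb EY^2\le6h .$$
Summing over $l$ and over the two orders of $i,j$ gives $12Kh\le\rho$.

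*Step 4: proof of (c).* For $i\sim j$, the difference $X_i^l-X_j^l$ has variance $2h^2$. The probability that some such difference is at least $2Bh$ in absolute value is at most $Kn^2e^{-B^2}\le\zeta/2$. Suppose none is. Vertices of $U$ have $|X_i^l|\ge Bh$ for all $l$, so the sign vector $(\operatorname{sign}X_i^l)_{l\le K}$ is constant on each component of $U$.

Two vertices at distance more than $D$ have equal sign vectors with probability $2^{-K}$. A union bound over all pairs contributes at most another $\zeta/2$. ∎

### 4.2 Subproblems

The method uses two subproblems. The first is
$$\min\big\{C_\eta(\gamma):\ \gamma\text{ has length }m,\text{ starts at }x,\text{ and moves only vertices of }U\big\}. \tag{4.2}$$
No edge meets two different components of $U$, so (4.2) separates. For a component $S$, let $F_S$ be the sum of the terms $F_e$ over the edges that meet $S$. This component minimizes
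$$F_S(z^m)+\eta\sum_{k=0}^{m-1}\Big(F_S(z^k)+L\sum_{i\in S}\|z_i^{k+1}-z_i^k\|^2\Big)$$
with its neighbors held fixed. On the event in Lemma 4.1(c), every vertex of $S$ learns this whole problem in $D+1$ rounds. All of them select the same global minimizer, say the lexicographically first one.

The second subproblem is a parallel proximal step, which takes one round:
$$y_i^{k+1}\in\operatorname*{arg\,min}_{u\in\mathbb{AU}}\ F(u,y_{-i}^k)+\tfrac52L\|u-y_i^k\|^2,\qquad i\in\mathcal V. \tag{4.3}$$
Here $(u,y_{-i})$ denotes $y$ with its $i$-th pose replaced by $u$. Ties are broken by a fixed rule.

**Algorithm 1** (localized path method).

*Input:* $x^0$ and an integer $J\ge1$. Set
$$M=2^J,\qquad\rho=\frac1{2(J+1)M},\qquad\zeta=\frac1{6J},\qquad m_\nu=\frac M{2^\nu},\qquad\eta_\nu=2\nu\rho .$$

1. For $\nu=1,\dots,J$:
   - Draw a fresh set $U$ by Lemma 4.1.
   - Solve (4.2) with $(x,m,\eta)=(x^{\nu-1},m_\nu,\eta_\nu)$. Let $\hat x^\nu$ be the endpoint of the optimal path.
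   - Toss one shared fair coin, and accordingly set $x^\nu=\hat x^\nu$ or $x^\nu=x^{\nu-1}$.
2. Starting from $y^0=x^J$, perform $M$ steps of (4.3).

*Output:* $y^\kappa$, where $\kappa$ is a shared uniform index in $\{1,\dots,M\}$.

The algorithm uses only the set $U$. The values $s_i$ serve the analysis.

## 5 Convergence Analysis

### 5.1 Properties of the Model

The gradient of $F$ is not globally Lipschitz in general. The interaction between two different poses, however, is globally bounded, and this is all we need.

**Proposition 5.1.** For every edge $e$ and all poses $u,u',v,v'\in\mathbb{AU}$,
$$|F_e(u,v)-F_e(u',v)-F_e(u,v')+F_e(u',v')|\le\ell\,\|u-u'\|\,\|v-v'\| . \tag{5.1}$$

*Proof.* The first term of (3.1) is $\|\tilde t_j-a(x_i)\|_{\Sigma_1}^2$, where $a(x_i)=\tilde t_i+\tilde q_i\tilde t_{ij}\tilde q_i^*$. The map $a$ is $(1+2\tau)$-Lipschitz on $\mathbb{AU}$. The mixed difference of this term is
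$$-2\big\langle\tilde t_j-\tilde t_j',\,\Sigma_1(a(u)-a(u'))\big\rangle,$$
which contributes at most $2\sigma(1+2\tau)$ to $\ell$.

For the second term, let $\beta(\tilde q,\tilde p)=\tilde p^*\tilde q\tilde q_{ij}$. This map is bilinear, and $\|\beta(\tilde q,\tilde p)\|=\|\tilde q\|\|\tilde p\|$. The mixed derivative of $\|\beta-1\|_{\Sigma_2}^2$ in the directions $\tilde a,\tilde c$ is
$$2\big\langle\beta(\tilde q,\tilde c),\Sigma_2\beta(\tilde a,\tilde p)\big\rangle+2\big\langle\beta(\tilde q,\tilde p)-1,\Sigma_2\beta(\tilde a,\tilde c)\big\rangle .$$
On the product of the unit balls, its absolute value is at most $6\sigma\|\tilde a\|\|\tilde c\|$. Integration over the two chords contributes $6\sigma$. The two contributions add up to $\ell$. ∎

We will also use the following consequence of the degree bound. For any vectors $v_i$,
$$\sum_{(i,j)\in\mathcal E}\ell\,\|v_i\|\|v_j\|\le\frac L2\sum_i\|v_i\|^2 . \tag{5.2}$$

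**Lemma 5.1.** The step (4.3) satisfies
$$F(y^k)-F(y^{k+1})\ge2L\|y^{k+1}-y^k\|^2,\qquad\|\operatorname{grad}F(y^{k+1})\|\le6L\|y^{k+1}-y^k\| .$$

*Proof.* Let $v=y^{k+1}-y^k$. By (5.1), (5.2) and the optimality in (4.3),
$$F(y^{k+1})-F(y^k)\le\sum_i\big[F(y_i^{k+1},y_{-i}^k)-F(y^k)\big]+\tfrac L2\|v\|^2\le-2L\|v\|^2 .$$

The optimality condition of (4.3) gives $\|\operatorname{grad}_iF(y_i^{k+1},y_{-i}^k)\|\le5L\|v_i\|$. By (5.1), moving the other endpoint $j$ of an edge by $v_j$ changes the gradient of that edge term at $i$ by at most $\ell\|v_j\|$. The adjacency matrix, counted with multiplicities, has norm at most $d$. These changes therefore have total norm at most $L\|v\|$. ∎

### 5.2 Round Complexity

The main estimate says that confining a path to $U$ costs no more, in expectation, than a slight increase of the penalty $\eta$.

**Lemma 5.2.** Let $\gamma=(z^0,\dots,z^m)$ be a fixed path, and let $s$ be as in Lemma 4.1. Define the stopped path $\gamma_s=(\bar z^0,\dots,\bar z^m)$ by $\bar z_i^k=z_i^{k\wedge s_i}$. It starts at $z^0$ and moves only vertices of $U$. If $0\le\eta\le1/m$, then
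$$\mathbb E\,C_\eta(\gamma_s)\le C_{\eta+2\rho}(\gamma).$$

*Proof.* Fix $k\le m$. Let $(S,S')$ have the common edge law from Lemma 4.1(a), and put $a=k\wedge S$ and $a'=k\wedge S'$. For an edge $e=(i,j)$, the symmetry of this law and (5.1) give
$$\begin{aligned}\mathbb EF_e(\bar z_i^k,\bar z_j^k)&=\tfrac12\,\mathbb E\big[F_e(z_i^a,z_j^{a'})+F_e(z_i^{a'},z_j^a)\big]\\&\le\mathbb EF_e(z_i^a,z_j^a)+\tfrac\ell2\,\mathbb E\big[\|z_i^a-z_i^{a'}\|\,\|z_j^a-z_j^{a'}\|\big].\end{aligned}$$
The same pair $(a,a')$ serves for all edges. We may therefore sum inside the expectation, apply (5.2) and subtract $F^*$:
$$\mathbb E\bar F(\bar z^k)\le\mathbb E\bar F(z^a)+\tfrac L4\,\mathbb E\|z^a-z^{a'}\|^2 . \tag{5.3}$$

Since $\bar F\ge0$, the first bound in Lemma 4.1(b) gives
$$\mathbb E\bar F(z^a)\le\bar F(z^k)+\rho\sum_{l<m}\bar F(z^l).$$
By the Cauchy–Schwarz inequality,
$$\|z^a-z^{a'}\|^2\le|S-S'|\sum_{l<m}\mathbf 1\{S\wedge S'\le l<S\vee S'\}\,\|z^{l+1}-z^l\|^2 .$$
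By the second bound in Lemma 4.1(b), the right side has expectation at most $\rho\sum_{l<m}\|z^{l+1}-z^l\|^2$. Thus (5.3) yields
$$\mathbb E\bar F(\bar z^k)\le\bar F(z^k)+\rho A(\gamma),\qquad0\le k\le m. \tag{5.4}$$

Moreover, $\|\bar z^{k+1}-\bar z^k\|\le\|z^{k+1}-z^k\|$. Summing (5.4) over $k<m$ gives $\mathbb EA(\gamma_s)\le(1+m\rho)A(\gamma)$. Together with (5.4) for $k=m$, this implies
$$\mathbb EC_\eta(\gamma_s)\le\bar F(z^m)+(\rho+\eta+\eta m\rho)A(\gamma)\le C_{\eta+2\rho}(\gamma). \qquad ∎$$

For $0\le\nu\le J$, define the merit function
$$\Phi_\nu(x)=\bar F(x)-\min\big\{C_{\eta_{\nu+1}}(\gamma):\ \gamma\text{ is a path of length }m_\nu\text{ from }x\big\}. \tag{5.5}$$
It is the best net gain of a path that may move *all* vertices, and it can be negative. Note that $\eta_\nu\le\eta_{J+1}=1/M$.

**Lemma 5.3.** For $1\le\nu\le J$, the iterates of Algorithm 1 satisfy $F(x^\nu)\le F(x^{\nu-1})$ and
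$$\mathbb E\big[\Phi_\nu(x^\nu)\mid x^{\nu-1}\big]\le\tfrac12\,\Phi_{\nu-1}(x^{\nu-1}).$$

*Proof.* Condition on $x=x^{\nu-1}$. Let $\hat\gamma$ be the solution of (4.2) in phase $\nu$, and let $\hat x$ be its endpoint.

Choose a point of $\hat\gamma$ where $F$ is smallest. The path that follows $\hat\gamma$ to this point and then stays there is admissible in (4.2), and its action is no larger. By optimality, $F(\hat x)$ equals this smallest value. In particular $F(\hat x)\le F(x)$.

Let $\gamma$ attain the minimum in $\Phi_\nu(x)$. It does not depend on the fresh stopping times, and $\gamma_s$ is admissible in (4.2). By Lemma 5.2,
$$\mathbb EC_{\eta_\nu}(\hat\gamma)\le\mathbb EC_{\eta_\nu}(\gamma_s)\le C_{\eta_{\nu+1}}(\gamma)=\bar F(x)-\Phi_\nu(x). \tag{5.6}$$

Next, let $\gamma'$ attain the minimum in $\Phi_\nu(\hat x)$. The concatenation of $\hat\gamma$ and $\gamma'$ is a path of length $2m_\nu=m_{\nu-1}$ from $x$, and its action is $A(\hat\gamma)+A(\gamma')$. Since $C_{\eta_\nu}\le C_{\eta_{\nu+1}}$,
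$$\bar F(x)-\Phi_{\nu-1}(x)\le C_{\eta_\nu}(\hat\gamma)-\bar F(\hat x)+C_{\eta_\nu}(\gamma')\le C_{\eta_\nu}(\hat\gamma)-\Phi_\nu(\hat x).$$
Taking expectations and using (5.6), we obtain
$$\Phi_\nu(x)+\mathbb E\Phi_\nu(\hat x)\le\Phi_{\nu-1}(x).$$
Because of the fair coin, the left side equals $2\,\mathbb E\Phi_\nu(x^\nu)$. ∎

We can now prove the upper bound.

**Theorem 5.1.** Consider the model (3.1) with $F(x^0)-F^*\le\Delta$. The output of Algorithm 1 satisfies $F(y^\kappa)\le F(x^0)$ and
$$\mathbb E\|\operatorname{grad}F(y^\kappa)\|^2\le\frac{72L\Delta}{M^2}. \tag{5.7}$$
Let $0<\epsilon\le\sqrt{L\Delta}$ and $J=\lceil\log_2(21\sqrt{L\Delta}/\epsilon)\rceil$. Then there is a LOCAL algorithm with $2J$ shared random bits that, with probability at least $2/3$, returns an $\epsilon$-stationary point of cost at most $F(x^0)$. It uses
$$O\Big(\frac{\sqrt{dL\Delta}}\epsilon\;J^2\log^{5/2}(nJ)\Big)$$
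rounds.

*Proof.* The cost does not increase, by Lemmas 5.1 and 5.3. Since $C_\eta\ge0$, we have $\Phi_0(x^0)\le\Delta$. Lemma 5.3 then gives
$$\mathbb E\Phi_J(y^0)\le\Delta/M. \tag{5.8}$$

Let $Q=\sum_{k<M}\|y^{k+1}-y^k\|^2$, so that $\|y^M-y^0\|^2\le MQ$. As $m_J=1$ and $\eta_{J+1}=1/M$, we may test (5.5) with the one-step path $(y^0,y^M)$. Together with Lemma 5.1, this yields
$$\begin{aligned}2LQ\le F(y^0)-F(y^M)&\le\Phi_J(y^0)+\frac{\bar F(y^0)+L\|y^M-y^0\|^2}M\\&\le\Phi_J(y^0)+\frac\Delta M+LQ .\end{aligned}$$
By (5.8), $L\,\mathbb EQ\le2\Delta/M$. The gradient bound in Lemma 5.1 now gives
$$\mathbb E\|\operatorname{grad}F(y^\kappa)\|^2\le\frac{36L^2\,\mathbb EQ}M\le\frac{72L\Delta}{M^2}.$$

For the stated $J$, Markov's inequality bounds the probability of $\|\operatorname{grad}F(y^\kappa)\|>\epsilon$ by $72/441<1/6$.

To implement the method, allot $2D+1$ rounds to each phase. A vertex that has not seen its whole component by then keeps its pose. By Lemma 4.1(c), this implementation agrees with Algorithm 1 with probability at least $1-J\zeta=5/6$. The success probability is therefore at least $2/3$. The number of rounds is $J(2D+1)+M$, where $D=O\big(\sqrt d\,JM\log^{5/2}(nJ)\big)$ and $M\le42\sqrt{L\Delta}/\epsilon$. ∎

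**Corollary 5.1.** Consider the instances with at most $n$ poses, $d=3$, $\Sigma_1=\Sigma_2=I$, $\|\mathbf t_{ij}\|\le1$ and $F(x^0)-F^*\le\Delta$. Let $T^*$ be the least number of rounds in which a LOCAL algorithm with shared randomness finds an $\epsilon$-stationary point with probability at least $2/3$ on each of them. If $\epsilon\le\sqrt\Delta/9$ and $n\ge\Delta(1+\Delta)/\epsilon^2$, then
$$\Big\lfloor\frac{\sqrt\Delta}{9\epsilon}\Big\rfloor\le T^*\le C\,\frac{\sqrt\Delta}\epsilon\,\log^{9/2}n$$
for an absolute constant $C$.

*Proof.* Apply Theorem 3.1 with $b=0$, $H=\lfloor\sqrt\Delta/(9\epsilon)\rfloor$ and the least admissible $N$. The tree has at most $4H(2\Delta H+17)\le68(1+\Delta)H^2\le n$ vertices, so $H-1$ rounds do not suffice. The upper bound is Theorem 5.1, since $J=O(\log n)$. ∎

**Remark 5.1.** The proof of Theorem 5.1 uses only three facts:

- Each variable ranges over a closed embedded submanifold of a Euclidean space.
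- The objective is bounded below.
- The edge terms are continuously differentiable and satisfy (5.1) for some $\ell>0$.

The theorem therefore also covers edge-dependent weights and the chordal model on $SE(3)$. It further covers every bounded-below sum of edge functions with Lipschitz gradients on Euclidean spaces, whatever the dimension at each vertex.

**Remark 5.2.** Without shared randomness, the vertices can run all $M^2$ values of the $2J$ shared bits side by side, in the same number of rounds. With probability at least $2/3$, one of the resulting $M^2$ points is $\epsilon$-stationary. This is a best-iterate guarantee of the same form as [1, Theorem 5.2].

## 6 Conclusions

We studied how far the $O(1/\epsilon^2)$ guarantee of [1] can be improved by methods that communicate along the edges of the pose graph. For bounded degrees, weights and measured translations, the answer in the LOCAL model with shared randomness is $\sqrt\Delta/\epsilon$ rounds, up to polylogarithmic factors. Noise-free trees force this order, and non-convexity adds at most a polylogarithmic factor.

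The upper bound has two limitations. It depends polylogarithmically on the number of poses, whereas the bound of [1] has no explicit dependence on it. It also relies on unrestricted messages and global minimization within clusters, so it says nothing about arithmetic cost. We leave open whether either limitation can be removed at the same rate.
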